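\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ath}{artanh}

\title{Measure Space Embedding Recovers Communities\\ at Every Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DER algorithm of Kozdoba and Mannor finds communities by running $k$-means on random walk measures,
starting from a random partition. Its known guarantee on the $p,q$-stochastic block model requires
$p\ge N^{-1/2+\eps}$. We prove that, when $p/q$ is a constant larger than one, the same algorithm recovers the
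communities exactly for $p\ge N^{-1+\eps}$, still in time linear in the number of edges. The exponent $-1$
cannot be improved. We also determine the number of iterations. In a range of parameters that allows
$p/q\to1$, each iteration multiplies the correlation with the communities by $s=N(p-q)^2/(2(p+q))$, up to a
factor $N^{o(1)}$, and recovery occurs when $s^t$ passes $N^{1/2}$.
\end{abstract}

\section{Introduction}

The goal of community detection is to split the vertices of a graph into groups that are well connected
internally and poorly connected to each other. Many practical methods begin with a random partition and
repeatedly move every vertex to the group that suits it best. The standard model for analysing them is the
$p,q$-stochastic block model (SBM). In the version studied here, $N$ vertices form two communities $P_1,P_2$
of equal size. Edges are independent, and have probability $p$ inside a community and $q<p$ across.

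Kozdoba and Mannor \cite{KM} introduced a method of this kind, the Diffusion Entropy Reducer (DER). They proved
that one iteration from a random start recovers $P_1,P_2$ with high probability if
$p\ge CN^{-1/2+\eps}$ and $p-q\ge c\sqrt{pN^{-1/2+\eps}\log N}$. Put
\[
 d=\frac{N(p+q)}2,\qquad \lambda=\frac{p-q}{p+q},\qquad s=\lambda^2d .
\]
Up to a change of $\eps$, their condition is $s\ge N^{1/2+\eps}$. In particular, the average degree $d$ must
exceed $\sqrt N$.

In this paper we follow DER through any bounded number of iterations, and show that the condition for $t$
iterations is $s^t\ge N^{1/2+\eps}$. We prove this, and a matching negative statement, whenever
$s\ge N^{\eps}d^{3/4}$ and $Nq\ge d^{3/4}$. For constant $p/q$ this covers every degree $d\ge N^{\eps}$. The
algorithm is not changed. It has no spectral initialization and no cleanup stage, it does not know $p$ or $q$,
and every iteration uses the same graph.

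Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:alg} recalls the algorithm. The result and
the plan of its proof are in Section~\ref{sec:bounds}. The proofs are in the appendix.

\section{Literature review}\label{sec:lit}

The statistical limit of exact recovery lies at degrees of order $\log N$ \cite{ABH,MNS}. It is attained in
nearly linear time \cite{AS,WZS}, so our theorem does not enlarge the set of models that can be solved
efficiently. It concerns what an iteration achieves from an uninformative start. The optimal guarantees for
iterative methods in \cite{WZS,WLZS,LWY,Zhou} assume an initial partition that is already well correlated with
the truth, or compute one spectrally. For the projected power method, \cite{WLZS} observes that a random start
works in experiments and asks for an analysis.

The guarantees we know for hard assignments from a random bisection need a much stronger signal. The analysis of
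Louvain-type local search in \cite{CKMS} assumes $(p-q)/\sqrt p\ge N^{-1/6+\eps}$, so that $s$ is at least of
order $N^{2/3}$. For DER we know of no improvement on the bound $s\ge N^{1/2+\eps}$ of \cite{KM}. Random starts
for variational inference, where assignments are soft, are studied in \cite{SWM}.

The closest work in method is that of Goel and Sah \cite{GS}. They prove that majority dynamics on an
Erd\H{o}s--R\'enyi graph of degree $N^\eps$ reaches unanimity in boundedly many rounds. As they do, we group
the vertices by their histories, reveal the degrees into these groups one round at a time, and compute the
response to a small bias. Two features of DER need different arguments. Its messages are logarithms of
neighbour counts, so the number of histories is a power of $N$, while for majority dynamics it is bounded.
Also, one vertex with all its neighbours in the same cluster freezes those neighbours forever, so every
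neighbourhood has to be controlled.

Several other ideas are borrowed. Bounding the growth of information round by round comes from lower bounds for
adaptive algorithms \cite{PW,SER}. Resampling a neighbourhood by simultaneous switchings is a technique of
\cite{BKY}. Prescribing the trajectory of a vertex is the device of the dynamic cavity method \cite{KaM}. We
also use the method of types \cite{CT} and the switching martingale for random pairings \cite{Wor}.

\section{Algorithm}\label{sec:alg}

Let $G$ have vertex set $V$, adjacency matrix $A$ and degrees $d_i$. For $B\subset V$, let $d(i,B)$ be the
number of neighbours of $i$ in $B$, and let $d_B=\sum_{i\in B}d_i$. As in the theorem of \cite{KM}, we take two
clusters and walks of length one. Vertex $i$ is then represented by the uniform measure $w_i$ on its
neighbours, and a cluster $B$ by the measure $\mu_B(j)=d(j,B)/d_B$.

DER starts from a uniformly random partition $C_1,C_2$ into equal halves. An iteration simultaneously places
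each vertex $i$ in the cluster $C_l$ that maximizes
\[
 D(w_i,\mu_{C_l})=\sum_jw_i(j)\log\mu_{C_l}(j),
\]
with ties going to $C_1$. The algorithm stops when the partition no longer changes. An iteration costs
$O(N+|E|)$ operations.

Let $x_t\in\{\pm1\}^V$ encode the partition after $t$ iterations, with $+1$ on $C_1$, and write
$\pi(f)=\sum_id_if_i/\sum_id_i$. An iteration can be written as two half-steps,
\begin{equation}\label{eq:der}
 y_t(j)=2\sqrt d\left(\ath\frac{(Ax_t)_j}{d_j}-\ath\pi(x_t)\right),\qquad x_{t+1}=\sign(Ay_t).
\end{equation}
Indeed, $y_t(j)=\sqrt d\log(\mu_{C_1}(j)/\mu_{C_2}(j))$. The factor $\sqrt d$ is only a normalization.

\section{Analytic bounds}\label{sec:bounds}

Let $\sigma\in\{\pm1\}^V$ encode $P_1,P_2$. The \emph{overlap} of a vector $f$ is
$m(f)=N^{-1}\sum_i\sigma_if_i$, and we put $m_t=m(x_t)$. Exact recovery means $|m_t|=1$.

\begin{thm}\label{thm:main}
Fix $\eps>0$ and an integer $t\ge1$. Suppose that $p>q$ satisfy
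\begin{equation}\label{eq:hyp}
 s\ge N^\eps d^{3/4}\qquad\text{and}\qquad Nq\ge d^{3/4}.
\end{equation}
The following hold with probability tending to $1$ as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $s^t\ge N^{1/2+\eps}$, then after $t$ iterations DER has recovered $P_1,P_2$ exactly, and further
iterations do not change the partition.
\item[(ii)] If $s^t\le N^{1/2-\eps}$, then $|m_t|=s^tN^{-1/2+o(1)}$. In particular, a fraction $1/2-o(1)$ of the
vertices is still misclassified.
\end{enumerate}
\end{thm}

The probability is over the graph and the independent initial partition. If $p/q$ is bounded away from $1$ and
$\infty$, then $s$ and $Nq$ are of order $d$, and we obtain the following.

\begin{cor}
Fix $0<\alpha<1$ and $1<a\le b$. If $p\ge N^{-1+\alpha}$ and $a\le p/q\le b$, then with probability tending to
$1$ DER recovers $P_1,P_2$ within $\lfloor1/(2\alpha)\rfloor+1$ iterations, and so in $O(|E|)$ operations. If
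$p=N^{-1+\alpha}$ and $1/(2\alpha)$ is not an integer, then exactly this many iterations are needed.
\end{cor}

The case $t=1$ of (i) is the theorem of \cite{KM}, for which \eqref{eq:hyp} is not needed. Part (ii) shows that
its exponent $1/2$ is sharp for one iteration. The exponent $-1$ in the corollary is optimal for every
algorithm, since at $p=1/N$ there are isolated vertices. The first condition in \eqref{eq:hyp} says that
$\lambda\ge N^{\eps/2}d^{-1/8}$, so $p/q$ may tend to $1$ at a polynomial rate. We do not claim that the
exponent $3/4$ is optimal, and we do not treat degrees $N^{o(1)}$.

The proof has three steps. First, we show by resampling that the partitions produced by DER split every
neighbourhood as a fixed partition would. This keeps the logarithms finite and bounds the number of vertex
histories. Second, we show that everything revealed in $\ell$ half-steps carries at most about
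$d^{3/2}s^{\ell-1}$ bits of information on $\sigma$. Hence any vector computed from this data has overlap at
most about $\Delta_\ell=(d^{3/2}s^{\ell-1}/N)^{1/2}$. Third, we show that the next half-step multiplies the
overlap by $\sqrt s\,N^{o(1)}$, up to an error of about $\Delta_\ell$. The main term is about
$(s^{\ell+1}/N)^{1/2}$, which exceeds the error by \eqref{eq:hyp}.

The second step is needed because normal approximations at a vertex have error $d^{-1/2}$, which can be far
larger than the overlap. The information bound shows that these errors almost cancel between the two
communities, without computing them.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We assume \eqref{eq:hyp} throughout. Since $s\le d$, it gives $d\ge N^{4\eps}$. Put $\theta=\sqrt s$, and note
that $\lambda\theta=s/\sqrt d\ge1$. Passing to a subsequence, we assume $s=N^{\beta+o(1)}$ with $\beta>0$.
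Positive constants $c,C$ may depend on $\eps$, $\beta$ and the number of steps, and may change between lines.

The initial overlap is a rescaled hypergeometric variable, so $1/\log N\le\sqrt N|m_0|\le\log N$ with
probability tending to $1$. We fix $x_0$ and such a value of $m_0$. By symmetry we may regard $\sigma$ either as
fixed, or as uniform among the balanced vectors with this overlap. In the second view each value of $\sigma$ has
probability at most $2^{-N}e^{C\log^2N}$.

An event is \emph{negligible} if its probability decays faster than every power of $N$. From now on, assertions
about $G$ are meant to hold outside a negligible event. We write $X\prec Y$, or $X=\Op(Y)$, if
$\{|X|>N^\delta Y\}$ is negligible for every fixed $\delta>0$. For vectors this is meant uniformly in the
coordinates. A bound holds \emph{on} an event if its failure, intersected with that event, is negligible.

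For a vector $f$, put $\bar f=N^{-1}\sum f_i$ and $\|f\|^2=N^{-1}\sum f_i^2$. Let
$\bar A=(p_{ij})=\frac dN(\mathbf 1\mathbf 1^{T}+\lambda\sigma\sigma^{T})$, so that
$\bar Af=d\bar f+\lambda d\,m(f)\sigma$. By Chernoff's bound and \cite{BvH},
\begin{equation}\label{eq:basic}
 d_i=d+\Op(\sqrt d),\qquad \|A-\bar A\|_{\rm op}\le C\sqrt d .
\end{equation}
Bernstein's inequality gives
\begin{equation}\label{eq:start}
 Ax_0\prec\sqrt d,\qquad \overline{Ax_0}\prec\sqrt{d/N},\qquad m(Ax_0)=\lambda dm_0+\Op(\sqrt{d/N}),
\end{equation}
and then expanding \eqref{eq:der} gives
\begin{equation}\label{eq:y0}
 y_0=2d^{-1/2}Ax_0+\Op(d^{-1/2}).
\end{equation}
To define the recursion \eqref{eq:der} on all graphs and multigraphs, set $y_t(j)=0$ whenever the formula is
infinite or undefined. The estimates below show that this convention is never invoked on $G$.

The first lemma shows that a large overlap is enough, provided that all neighbourhoods are typical.

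\begin{lem}\label{lem:finish}
Let $x$ be a sign vector, possibly depending on $G$, with $|m(x)|\ge N^{-o(1)}$ and $Ax=\bar Ax+\Op(\sqrt d)$.
Then one iteration maps $x$ to $\sign(m(x))\sigma$. In particular, $\pm\sigma$ are fixed points.
\end{lem}
\begin{proof}
Say $m=m(x)>0$. Since $|\bar x|+m\le1$ and $1-\lambda=Nq/d\ge d^{-1/4}$, the numbers $\bar x$ and
$\bar x\pm\lambda m$ are at distance at least $md^{-1/4}$ from $\pm1$. Also $\pi(x)=\bar x+\Op(d^{-1/2})$. With
$r_1=m/(1+\bar x)$ and $r_2=-m/(1-\bar x)$, both in $[-1,1]$, we get
\[
 d^{-1/2}y(j)=\log\frac{1+\lambda r_1\sigma_j}{1+\lambda r_2\sigma_j}+\Op(d^{-1/4}).
\]
Hence $d^{-3/2}(Ay)_i=\Phi(\sigma_i)+\Op(d^{-1/4})$, where
\[
 \Phi(r)=\sum_{z=\pm1}\frac{1+\lambda rz}2\log\frac{1+\lambda r_1z}{1+\lambda r_2z}.
\]
The function $\Phi$ is increasing. Both $\Phi(r_1)$ and $-\Phi(r_2)$ are Kullback--Leibler divergences, and by
Pinsker's inequality they are at least $\lambda^2(r_1-r_2)^2/2\ge2\lambda^2m^2$. So
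$\pm\Phi(\pm1)\ge N^{\eps-o(1)}d^{-1/4}$, which exceeds the error.
\end{proof}

If $\beta>1/2$ we are in the range of \cite{KM}, and we recall the argument with paths of length two. The
numbers $(Ax_0)_j-A_{ij}x_0(i)$, $j\ne i$, are independent of the edges at $i$. Bernstein's inequality and
\eqref{eq:start} therefore give $A^2x_0=\bar AAx_0+\Op(d)=\lambda^2d^2m_0\sigma+\Op(d)$. By \eqref{eq:y0},
$d^{-1/2}Ay_0=2sm_0\sigma+\Op(1)$, so $x_1=\pm\sigma$. With Lemma~\ref{lem:finish} this proves the theorem in this
case. From now on $\beta\le1/2$, and so $d\le N^{2/3}$ by \eqref{eq:hyp}.

The next lemma is a normal approximation whose error is proportional to the size of a perturbation.

\begin{lem}\label{lem:cov}
Let $(U_e,\psi_e)$, $e\le n$, be independent pairs with $|U_e|\le\delta$ and $\EE\psi_e=0$. Put $U=\sum U_e$ and
$\Psi=\sum\psi_e$. Suppose that $\operatorname{Var}U\ge c$ and that $\delta$ is small in terms of $c$. Let
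$\varphi$ be the normal density with the mean and variance of $U$. For every nondecreasing
$f:\mathbb R\to[-1,1]$,
\[
 \Big|\EE[f(U)\Psi]-\EE[U\Psi]\int\varphi\,df\Big|\le C\delta\big(\log(1/\delta)+\delta\sqrt n\big)\|\Psi\|_2 .
\]
\end{lem}
\begin{proof}
Let $\xi$ be an independent variable with a Schwartz density whose Fourier transform is supported in
$[-1/10,1/10]$. Put $\tilde f(z)=\EE f(z+\delta\xi)$ and $v=\operatorname{Var}U$. For $|\omega|\le1/(10\delta)$,
the characteristic function of $U-U_e$ has modulus at most $e^{-c\omega^2}$. In the same range, that of $U$
differs from that of $\varphi$ by at most $C\delta v|\omega|^3e^{-v\omega^2/3}$ \cite[Ch.~V]{Pet}. Fourier
inversion gives
\[
 \sup_z|\EE\tilde f''(U-U_e+z)|\le C,\qquad \EE\tilde f'(U)=\int\varphi\,df+O(\delta).
\]
Expanding in $U_e$, we get
$\EE[\tilde f(U)\psi_e]=\EE[U_e\psi_e]\int\varphi\,df+O(\delta^2\EE|\psi_e|)$. The errors sum to
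$O(\delta^2\sqrt n\|\Psi\|_2)$.

It remains to treat $r=f-\tilde f$. By the Berry--Esseen theorem, $U-U_e$ lies in any interval of length $l$ with
probability $O(l+\delta)$. Hence $\EE|r(U-U_e+z)|\le C\delta$ for all $z$. So
$\Gamma=\sum_e(\EE[r(U)\mid U_e]-\EE r(U))$ is a sum of independent centred terms of size $O(\delta)$. We have
$\EE[r(U)\Psi]=\EE[\Gamma\Psi]$ and $\|\Gamma\|_2^2=\EE[r(U)\Gamma]$. With $k=\log(1/\delta)$, the inequalities of
H\"older and Bernstein give
\[
 \|\Gamma\|_2^2\le\|r(U)\|_{k/(k-1)}\|\Gamma\|_k\le C\delta k(\|\Gamma\|_2+\delta).
\]
Thus $\|\Gamma\|_2\le C\delta k$, and Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Neighbourhoods}

In this subsection $\sigma$ is fixed. The \emph{cells of time $t$} are the $2^{t+2}$ sets of vertices with given
values of $(\sigma,x_0,\dots,x_t)$. Fix $c_0>0$. Call $y_t$ \emph{spread} if, for every cell $B$ of time $t$ and
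every real $z$, at least $c_0N$ vertices $i\in B$ have $|y_t(i)-z|\ge c_0$. Let $\cR_t$ be the event that all
cells of time $t$ have at least $c_0N$ vertices and $y_0,\dots,y_{t-1}$ are spread. Let $\cR_t^+$ be the event
that in addition $y_t$ is spread, and let $\cR^+_{-1}$ be the sure event.

\begin{lem}\label{lem:nbd}
For every fixed $t\ge0$ the following hold.
\begin{enumerate}
\item[(a$_t$)] On $\cR^+_{t-1}$, every cell $B$ of time $t$ satisfies $A1_B=\bar A1_B+\Op(\sqrt d)$.
\item[(b$_t$)] On $\cR_t$, we have $Ay_t=\bar Ay_t+\Op(\sqrt d\,\|y_t\|_\infty)$.
\item[(c$_t$)] On $\cR_t^+$, for each fixed $\delta>0$, every vertex has $\Op(N^\delta\sqrt d)$ neighbours $k$
with $|(Ay_t)_k|\le N^\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
To \emph{pin} a vertex $v$ is to prescribe $x_1(v),x_2(v),\dots$ in advance, while the other vertices follow
\eqref{eq:der}. We prove the lemma uniformly for all runs with any bounded number of pinned vertices. Up to time
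$t+1$, a run coincides with one of the $2^{t+1}$ runs in which a given further vertex is pinned. By a union
bound, we may therefore assume that the vertices under study are pinned.

Statement (a$_0$) is Chernoff's bound. Assuming (a$_r$) for $r\le t$ and (c$_r$) for $r<t$, we prove (b$_t$),
(c$_t$) and (a$_{t+1}$), in this order.

\emph{Resampling.} Fix a pinned vertex $v$ and a horizon $t'\in\{t,t+1\}$. List the neighbours $k_a$ of $v$ in a
uniformly random order. For each $a$, independently choose a uniform ordered pair $(v_a,l_a)$ of adjacent
vertices such that $v_a$ is in the cell of $v$ and $l_a$ is in the cell of $k_a$, at time $t$. The
\emph{switch} $a$ replaces the edges $vk_a,v_al_a$ by $vl_a,v_ak_a$, and exchanges the names $k_a,l_a$. Call $a$
\emph{admissible} if:
\begin{enumerate}
\item $k_a,v_a,l_a$ are distinct, are not pinned, and occur in no other triple;
\item $\{v,k_a,v_a,l_a\}$ spans exactly two edges;
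\item for $r<t'$, with $y_r$ held fixed, the switch does not change $\sign(Ay_r)$ at $k_a$, $v_a$ or $l_a$.
\end{enumerate}
Given a set $J$ of indices, perform the admissible switches in $J$. This preserves the degree of every vertex
into every cell of time $t$. By induction on time and condition 3, it preserves $x_0,\dots,x_{t'}$ and
$y_0,\dots,y_t$. Each condition is symmetric under its own switch and is unaffected by the other switches, so
the set of admissible indices is preserved. The probabilities of the graph and of the random choices are also
preserved. We thus have a measure preserving involution, and the new matrix $A'$ has the same law as $A$.

Work on $\cR_t$ if $t'=t$. If $t'=t+1$, work on $\cR_t^+$ and assume that (c$_t$) is already proved. We claim that
only $\Op(\sqrt d)$ indices are inadmissible. By (a$_t$), each of $v_a$ and $l_a$ is uniform on its cell up to a
factor
\begin{equation}\label{eq:unif}
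 1+\Op\big(\sqrt d/(Np_{vk_a})\big)=1+o(1).
\end{equation}
So a choice hits a pinned vertex, an earlier choice, or a neighbour of $v$ or $k_a$ with probability $O(d/N)$.
Hence conditions 1 and 2 fail for $\Op(1+d^2/N)=\Op(\sqrt d)$ indices. For $r\le t$, (a$_r$) and the lower bound
on cell sizes show that every vertex has at least $cd$ neighbours in each cluster at time $r$, and that $y_r$
varies by $\Op(1)$ within a cell. So condition 3 can fail only if $|Ay_r|\le N^\delta$ at one of the three
vertices, for some $r<t'$. By (c$_r$), there are $\Op(N^\delta\sqrt d)$ such vertices among the $k_a$. Summing
(c$_r$) over all vertices shows that they form a fraction $\Op(N^\delta/\sqrt d)$ of $V$, so the same count holds
for the $v_a$ and $l_a$. As $\delta$ is arbitrary, the claim follows.

Now perform all admissible switches, and let $f$ be a vector that they preserve. Then
$(A'f)_v=\sum_af(l_a)+\Op(\sqrt d\|f\|_\infty)$, with the names as originally chosen. Hoeffding's inequality,
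\eqref{eq:unif} and (a$_t$) give
\begin{equation}\label{eq:resample}
 (A'f)_v=(\bar Af)_v+\Op(\sqrt d\,\|f\|_\infty).
\end{equation}
Taking $t'=t$ and $f=y_t$ proves (b$_t$).

For (c$_t$), fix an integer $n$ and distinct pinned vertices $j,i_1,\dots,i_n$. Let $E_r$ be the event that
$\cR_t^+$ holds, all of $i_1,\dots,i_n$ are adjacent to $j$, and $|Ay_t|\le N^\delta$ at $i_1,\dots,i_r$. Then
$\PP(E_0)\le p^n$. Resample at $v=i_r$, with $t'=t$ and a uniformly random set $J$. The edges at the other pinned
vertices are untouched, so $E_{r-1}$ is preserved. Since $y_t$ is spread, at least $cd$ admissible indices have
$|y_t(l_a)-y_t(k_a)|\ge c_0$. By \cite{Erd}, a random subset sum of $n'$ reals of modulus at least $c_0$ lies in
a given interval of length $l\ge c_0$ with probability $O(l/(c_0\sqrt{n'}))$. Hence
$\PP(E_r)\le CN^\delta d^{-1/2}\PP(E_{r-1})$, up to a negligible term. Summing over $i_1,\dots,i_n$ and their
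pinnings, the $n$th factorial moment on $\cR_t^+$ of the count in (c$_t$) is $O_n((N^\delta\sqrt d)^n)$. As $n$
is arbitrary, Markov's inequality gives (c$_t$).

Finally, \eqref{eq:resample} with $t'=t+1$ and $f=1_B$ gives (a$_{t+1}$).
\end{proof}

\subsection{Information about the communities}

Define the \emph{label} $\chi_\ell(i)$ of a vertex after $\ell$ half-steps by
\[
 \chi_0(i)=x_0(i),\quad \chi_{2t+1}(i)=(\chi_{2t}(i),d_i,(Ax_t)_i),\quad
 \chi_{2t+2}(i)=(\chi_{2t+1}(i),x_{t+1}(i)).
\]
Order the half-edges at each vertex uniformly at random. At level $\ell\ge1$, a half-edge from $i$ to $j$ has the
attributes
\[
 X=(\chi_{\ell-1}(i),\chi_{\ell-1}(j)),\quad S=\sigma_i,\quad T=\sigma_j,\quad Y=\chi_\ell(i),\quad
 Z=\chi_\ell(j).
\]
We call $X$ its \emph{kind}. The \emph{transcript} $\tau_\ell$ lists the labels $\chi_{\ell-1}$ and the kinds of
the half-edges at every vertex. It determines $\chi_\ell$. Passing from $\tau_\ell$ to $\tau_{\ell+1}$ means
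revealing all the values $Z$. The \emph{table} is the list of the numbers of half-edges with each value of
$(X,S,T,Z)$.

Let $\PP^*$ be the law of the multigraph with independent Poisson multiplicities of means
$r_{ij}=p_{ij}/(1-p_{ij})$, and $r_{ii}/2$ for loops. Conditioning it to be simple gives the SBM. Under $\PP^*$,
a pairing of half-edges with given degrees has probability proportional to $\prod r_{ij}$ over its edges. Every
pairing that respects the kinds reproduces the same labels, by induction on the half-steps. So, given
$(\tau_\ell,\sigma)$, the law of the pairing among those that respect the kinds is proportional to
\begin{equation}\label{eq:pairing}
 \prod_{\text{edges }ij}(1+\lambda'\sigma_i\sigma_j),\qquad
 \lambda'=\frac{p-q}{p+q-2pq}=\lambda(1+O(p)).
\end{equation}
In particular, it is invariant under permutations of half-edges that have the same $(X,S)$.

Let $\cD$ consist of $\sigma$, $\tau_1$ and all the values $T$. It determines the table at level $1$.

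\begin{lem}\label{lem:transfer}
Fix $\delta>0$. An event of $\PP^*$-probability at most $\exp(-N^\delta d^2)$ is negligible in the SBM. For an
event determined by $\cD$, the bound $\exp(-N^\delta d^{3/2})$ suffices.
\end{lem}
\begin{proof}
Directly, $\log\PP^*(\text{simple})=-\frac12\sum_{i<j}p_{ij}^2+O(d+d^3/N)$. This gives the first claim. Given
$\cD$, the multigraph consists of ten independent uniform pairings, within and between the four cells of time
$0$. For a degree sequence $(k_i)$, put $\nu=\sum k_i(k_i-1)/\sum k_i$. McKay's formulas \cite{M85,M84} state
that, if $k_{\max}^2=o(\sum k_i)$, a uniform pairing is simple with probability
$\exp(-\nu/2-\nu^2/4+O(k_{\max}^4/\sum k_i))$. For a bipartite pairing whose sides have parameters $\nu,\nu'$,
the main term is $-\nu\nu'/2$, with the same error.

In the SBM, the degrees from a cell $B$ into a cell $B'$ are $|B'|p_{BB'}+\Op(\sqrt d)$, where the edge
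probability $p_{BB'}$ satisfies $Np_{BB'}\ge d^{3/4}$. Since $d^3/N\le d^{3/2}$, we get
$\log\PP^*(\text{simple}\mid\cD)=-\frac12\sum_{i<j}p_{ij}^2+\Op(d^{3/2})$. By Bayes' formula,
$\log(\PP(\cD)/\PP^*(\cD))\prec d^{3/2}$.
\end{proof}

Put $K_0=1$ and
\[
 K_{2t+1}=K_{2t+2}=d^{(t+2)/2},\qquad J_\ell=d^{3/2}s^{\ell-1},\qquad \Delta_\ell=\sqrt{J_\ell/N}.
\]
As $J_\ell\ge d^{3(\ell+1)/4}$, we have
\begin{equation}\label{eq:budget}
 K_{\ell-1}K_\ell\le J_\ell,\quad d^2\le K_\ell^2\le J_{\ell+1}\quad(\ell\ge1),\qquad
 K_\ell^2\le J_\ell\quad(\ell\ge2).
\end{equation}
We only consider levels with $(\ell+1)\beta\le1$. For these, \eqref{eq:hyp} gives
\begin{equation}\label{eq:small}
 \Delta_\ell\le N^{-\eps}\theta^{\ell+1}N^{-1/2}\le N^{-\eps+o(1)}.
\end{equation}

For a given graph, choose one of its $M=\sum d_i$ half-edges uniformly. We write $\E$, $\|\cdot\|_2$, $H$ and $I$
for expectation, norm, entropy and mutual information under this choice. Reversing the half-edge preserves its
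law, and exchanges $S$ with $T$ and $Y$ with $Z$. Put
\[
 \bar S=\E[S\mid X],\quad \bar T=\E[T\mid X],\quad \zeta=\E[S\mid X,Z],\quad \eta=\E[T\mid X,Z].
\]

\begin{lem}\label{lem:info}
Let $\ell\ge1$ and $(\ell+1)\beta\le1$, and write $\Delta=\Delta_\ell$. Suppose that $\chi_r$ takes $\Op(K_r)$
values for each $r\le\ell$. Then:
\begin{enumerate}
\item[(a)] If a set $\mathcal G$ of vectors is determined by $\tau_\ell$ and $\log|\mathcal G|\prec J_\ell$, then
$m(g)\prec\Delta\|g\|$ simultaneously for all $g\in\mathcal G$.
\item[(b)] $\|\bar S\|_2=\|\bar T\|_2\prec\Delta/\theta$.
\item[(c)] $\|\zeta\|_2\prec\lambda\Delta$ and $\E|\zeta-\bar S-\lambda'\eta|\prec\Delta/\sqrt d$.
\item[(d)] $M\,I(Z;Y\mid X,S)\prec J_\ell+K_\ell^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Here $\sigma$ is random. We prove by induction that (b) holds, and that there is a probability measure $Q_\ell$,
not depending on $\sigma$, such that for every $\delta>0$
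\begin{equation}\label{eq:lr}
 \PP^*(\tau_\ell\mid\sigma)\le\exp(N^\delta J_\ell)\,Q_\ell(\tau_\ell)
\end{equation}
outside a negligible event of the SBM. The other claims are derived along the way.

We use two counting facts. There are at most $(n+1)^k$ count vectors for sequences of length $n$ over $k$
symbols. A count vector of empirical entropy $H$ is realized by $\exp(nH-O(k\log(n+1)))$ sequences. In all
estimates under $\PP^*$, we restrict to the event that the degrees are at most $2d$ and the numbers of labels
obey the assumed bounds.

\emph{Level $1$.} Consider the half-edges of one of the four kinds $(a,b)$. By Bernstein's inequality, the
fraction of them with $S=1$ differs by $O(\lambda|m_0|)+\Op(M^{-1/2})$ from the fraction of vertices with
$\sigma=1$ in $\{x_0=a\}$. This gives $\bar S\prec N^{-1/2}$, and so (b). Let $Q_1$ choose the number of
half-edges of each kind $(a,b)$ uniformly in $\{0,\dots,N^2\}$, place them independently and uniformly on
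$\{x_0=a\}$, and order them at random. Given the counts of $(X,S)$, the laws $Q_1$ and
$\PP^*(\cdot\mid\sigma)$ of $\tau_1$ agree. Their ratio is thus at most the inverse of the $Q_1$-probability of
these counts. That probability is a product of binomial terms and a power of $N$, and its logarithm is
$\Op(1+M\lambda^2m_0^2)=\Op(s)$. As $s\le J_1$, this gives \eqref{eq:lr}.

Now assume (b) and \eqref{eq:lr} at level $\ell$.

\emph{Proof of (a).} For a fixed $g$, Hoeffding's inequality and the bound on the atoms of $\sigma$ give
$\PP(|m(g)|>z\|g\|/\sqrt N)\le2\exp(C\log^2N-z^2/2)$. So the $\PP^*$-probability that \eqref{eq:lr} holds,
$\log|\mathcal G|\le N^\delta J_\ell$, and this deviation occurs for some $g\in\mathcal G$, is at most
$\exp(3N^\delta J_\ell-z^2/2)$. Take $z^2=8N^\delta J_\ell$ and apply Lemma~\ref{lem:transfer}. At level $1$ the
event is determined by $\cD$, and at later levels $J_\ell\ge d^2$.

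Let $\phi=\E[S\mid X,Y]$, and let $g_i$ be the sum of $\phi$ over the half-edges at $i$. Given $\tau_\ell$, there
are $\exp(\Op(K_{\ell-1}K_\ell))$ possibilities for $\phi$. Also $N\|g\|^2\le2dM\|\phi\|_2^2$ and
$Nm(g)=M\|\phi\|_2^2$. So (a) and reversal give
\begin{equation}\label{eq:eta}
 \|\eta\|_2=\|\E[S\mid X,Y]\|_2\prec\Delta .
\end{equation}

\emph{Proof of (d).} Under $\PP^*$, given $(\tau_\ell,\sigma)$ and the counts of $(X,S,T)$, the values $T$ are
uniformly arranged within each class of $(X,S)$. Given counts of $(X,S,T,Y)$ then have probability at most
$\exp(-M\,I(T;Y\mid X,S)+\Op(K_{\ell-1}K_\ell))$. A union bound and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:T1}
 M\,I(S;Z\mid X,T)=M\,I(T;Y\mid X,S)\prec J_\ell .
\end{equation}
Next, give the half-edges colours, with $n_a$ of colour $a$. The number of pairings in which $n_{ab}$ half-edges
of colour $a$ have a partner of colour $b$ is
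\[
 \prod_an_a!\Big/\Big(\prod_{a<b}n_{ab}!\prod_a2^{n_{aa}/2}(n_{aa}/2)!\Big).
\]
If $k$ pairs of colours are possible, its logarithm is
\begin{equation}\label{eq:count}
 \tfrac M2\log\tfrac Me+\tfrac M2H(\text{both colours})-M\,H(\text{own colour})+O(k\log N).
\end{equation}
Given all the values $T$, the pairing is uniform. Compare \eqref{eq:count} for the colours $(X,S,T,Y)$ and
$(X,S,T)$. Given counts of all five attributes have probability at most
$\exp(-\frac M2I(Z;Y\mid X,S,T)+\Op(K_\ell^2))$. Since $K_\ell^2\ge d^2$, we get
$M\,I(Z;Y\mid X,S,T)\prec K_\ell^2$. Adding \eqref{eq:T1} and using the chain rule gives (d).

\emph{Proof of (c).} Put $R=\E[ST\mid X]$. Given the kind, $(S,T)$ has the law
$\frac14(1+S\bar S+T\bar T+STR)$, where $\bar S,\bar T$ are determined by $(\tau_\ell,\sigma)$. Let $\Phi_X(R)$ be
the entropy of this law plus $R\ath\lambda'$. By \eqref{eq:pairing} and \eqref{eq:count}, the logarithm of the
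conditional probability of given values of $R$ is a constant plus $\frac M2\E\Phi_X(R)+\Op(K_{\ell-1}^2)$. We have
$\Phi_X''\le-1$. The maximizer $R^*$ can be rounded to an attainable value at a cost $O(\log N)$ per kind. So a
union bound and Lemma~\ref{lem:transfer} give
\begin{equation}\label{eq:T2}
 M\,\|R-R^*\|_2^2\prec J_\ell .
\end{equation}
Put $b=|\bar S|+|\bar T|$. If $b<1$, the maximizer has odds ratio $((1+\lambda')/(1-\lambda'))^2$, that is,
\[
 4(R^*-\lambda')(1-\lambda'R^*)=(1-\lambda')^2(\bar S+\bar T)^2-(1+\lambda')^2(\bar S-\bar T)^2 .
\]
As $1-\lambda'R^*\ge\max(1-\lambda',|R^*-\lambda'|)$, this gives $R^*=\lambda'+O(b^2+\lambda b)$. The same bound
is trivial if $b\ge1$.

Write $\E[S\mid X,T]=\bar S+\rho(T-\bar T)$. Then $|\rho|\le1$ and $\rho(1-\bar T^2)=R-\bar S\bar T$, so
$\rho=R+O(b^2)$. By \eqref{eq:T1} and Pinsker's inequality, further conditioning on $Z$ changes $\E[S\mid X,T]$
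by $\Op(\Delta/\sqrt d)$ in norm. Average over $T$ given $(X,Z)$, and use \eqref{eq:T2} and
$\lambda\|b\|_2\prec\Delta/\sqrt d$. We obtain
\[
 \zeta=\bar S+\lambda'\eta+O(b^2)+\mathrm{err},\qquad \|\mathrm{err}\|_2\prec\Delta/\sqrt d .
\]
Now (c) follows from \eqref{eq:eta}, since $\|b\|_2\prec\Delta/\theta\le\lambda\Delta$ and
$\E b^2\prec\Delta^2/s\le\Delta/\sqrt d$.

\emph{The next level.} Permuting half-edges with the same $(X,S,Y)$ preserves \eqref{eq:pairing} and permutes the
values $Z$. All arrangements of $Z$ in an orbit are equally likely, so
\begin{equation}\label{eq:orbit}
 \PP^*(\tau_{\ell+1}\mid\tau_\ell,\sigma)\le\exp\big(-M\,H(Z\mid X,S,Y)+\Op(K_\ell^2)\big).
\end{equation}
Extend $Q_\ell$ to $Q_{\ell+1}$ by choosing the counts of $(X,Z)$ uniformly, and then a uniform arrangement within
each kind. The conditional probability of $\tau_{\ell+1}$ is at least $\exp(-M\,H(Z\mid X)-\Op(K_\ell^2))$. So the
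logarithm of the likelihood ratio increases by at most $M\,I(Z;S,Y\mid X)+\Op(K_\ell^2)$. We have
$I(Z;S\mid X)\le\log2-H(S\mid X,Z)\le\E\zeta^2$. By (c), (d) and \eqref{eq:budget},
\[
 M\,I(Z;S,Y\mid X)\prec M\lambda^2\Delta^2+J_\ell+K_\ell^2\prec J_{\ell+1}.
\]
This proves \eqref{eq:lr} at level $\ell+1$. It also gives $I(Z;S\mid X,Y)\prec\lambda^2\Delta^2$. The new kind is
$(Y,Z)$, so Pinsker's inequality and \eqref{eq:eta} give
$\|\E[S\mid Y,Z]\|_2\prec\Delta=\Delta_{\ell+1}/\theta$. This is (b) at level $\ell+1$.
\end{proof}

\subsection{One half-step}

Put $u_{2t}=x_t-\pi(x_t)$, $u_{2t+1}=y_t$ and $g_\ell=d^{-1/2}Au_\ell$. Then $m(u_{2t})=m_t$,
$x_{t+1}=\sign g_{2t+1}$, and
\begin{equation}\label{eq:yg}
 y_t(i)=2\sqrt d\,\Big(\ath\big(\pi(x_t)+\sqrt d\,g_{2t}(i)/d_i\big)-\ath\pi(x_t)\Big).
\end{equation}
For $\ell\ge1$ with $\ell\beta<1$, we shall prove the following two statements by induction.
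\begin{enumerate}
\item[(O$_\ell$)] $|m(u_\ell)|=\theta^\ell N^{-1/2+o(1)}$.
\item[(N$_\ell$)] For every cell $B$ of time $\lfloor(\ell-1)/2\rfloor$ and every real function $\phi$, at least
$cN$ vertices $i\in B$ have $|u_\ell(i)-\phi(\chi_{\ell-1}(i))|\ge c$.
\end{enumerate}

We first record their consequences. Taking $\phi$ constant, (N$_{2t}$) shows that the cells of time $t$ have size
at least $cN$, and (N$_{2t+1}$) shows that $y_t$ is spread. Suppose both statements hold up to level $2t$, which
is no assumption if $t=0$. Then $\cR_t$ holds for some $c_0$, $|\pi(x_t)|\le1-c$ and $m_t=o(1)$.
Lemma~\ref{lem:nbd}(a) and \eqref{eq:yg} give
\begin{equation}\label{eq:lin}
 g_{2t}=\theta m_t\sigma+\Op(1),\qquad
 y_t(i)=\frac{2d\,g_{2t}(i)}{(1-\pi(x_t)^2)\,d_i}+O\Big(\frac{g_{2t}(i)^2}{\sqrt d}\Big).
\end{equation}
Each of the integers $d_i,(Ax_0)_i,\dots,(Ax_t)_i$ takes $\Op(\sqrt d)$ values. So $\chi_{2t+1}$ and
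$\chi_{2t+2}$ take $\Op(K_{2t+1})$ values, as Lemma~\ref{lem:info} requires.

By \eqref{eq:basic}, every vector $u$ satisfies $|\bar u-\pi(u)|\le C\|u\|/\sqrt d$, and hence
\[
 \|d^{-1/2}Au-\theta m(u)\sigma\|\le C\|u\|+\sqrt d\,|\pi(u)|.
\]
Since $\pi(u_{2t})=0$, we have $\|g_{2t}\|\le C+\theta|m_t|$ and $\sum_ig_{2t}(i)=0$. The linear term in
\eqref{eq:lin} thus contributes nothing to $\pi(y_t)$, and
\begin{equation}\label{eq:mean}
 \|y_t\|\le C(1+\theta|m_t|),\qquad |\pi(y_t)|+|\bar y_t|\le C(1+sm_t^2)/\sqrt d .
\end{equation}

For the rest of this subsection, fix $\ell\ge1$ with $(\ell+1)\beta\le1$, and assume (O$_r$) and (N$_r$) for
$r\le\ell$. Write $u=u_\ell$, $g=g_\ell$, $\Delta=\Delta_\ell$ and $\gamma=\lambda'\sqrt d\,m(u)$. The preceding
bounds and \eqref{eq:small} give
\begin{equation}\label{eq:state}
\begin{gathered}
 \|u\|\le C,\qquad u\prec1,\qquad \|g-\gamma\sigma\|\le C,\\
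 |\gamma|=\theta^{\ell+1}N^{-1/2+o(1)}\le N^{o(1)},\qquad \Delta\le N^{-\eps+o(1)}|\gamma| .
\end{gathered}
\end{equation}
Given $\tau_\ell$, the value $u(j)$ is a function of the label $\chi_\ell(j)$, so we may write $u(Z)$.

We compare $g_i$ with a sum of independent terms. Let $\nu_X^\pm$ be the law of $Z$ given the kind $X$ and
$S=\pm1$. If only one sign occurs in a kind, use its law for both. For $r\in[-1,1]$, put
$\nu_X^r=\frac{1+r}2\nu_X^++\frac{1-r}2\nu_X^-$, and let
\[
 U_i^r=d^{-1/2}\sum_{e\text{ at }i}u(Z_e),\qquad Z_e\sim\nu^r_{X_e}\text{ independent}.
\]
Write $\alpha_i+r\gamma_i$ for its mean and $v_i(r)$ for its variance. Let
$\hel^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$ denote the squared Hellinger distance, and put
$h_i^2=\sum_{e\text{ at }i}\hel^2(\nu^+_{X_e},\nu^-_{X_e})$. All these objects are determined by $\tau_\ell$ and
the table.

\begin{lem}\label{lem:param}
\begin{enumerate}
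\item[(a)] $\|h\|\prec\theta\Delta$.
\item[(b)] $N^{-1}\sum_i|\gamma_i-\gamma|\prec\Delta$.
\item[(c)] There are numbers $v_i\ge0$ with $\sum v_i\le CN$, and sets $W_1,W_2$ with $|W_1|\prec N/d$ and
$|W_2|\prec N\Delta$, such that $v_i\ge c$ and $v_i(r)=v_i+o(1)$ uniformly for $i\notin W_1\cup W_2$ and
$|r|\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) If $|\bar S|\le1/2$, then $\nu_X^\pm$ has density $(1\pm\zeta)/(1\pm\bar S)$ with respect to the law of $Z$
given $X$. So $\hel^2(\nu_X^+,\nu_X^-)\le C\,\E[\zeta^2\mid X]$. The same bound is trivial if $|\bar S|>1/2$. Now
use Lemma~\ref{lem:info}(c).

For (b) and (c) we need a mixing property. Let $\phi,\phi'$ be functions on $V$ with at most $N$ pairs of values.
Consider the law of $(\phi(i),\phi'(j))$ for a uniform half-edge, and its \emph{reference law}, in which $(i,j)$
has probability $p_{ij}/(Nd)$. Simultaneously for all such $\phi,\phi'$, these two laws satisfy
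\begin{equation}\label{eq:mix}
 \hel^2\le C(\log N)/d .
\end{equation}
Indeed, fix $\phi,\phi'$ and count the edges with $i<j$ according to their pair of values. The counts $n$ are
independent, and $\EE\exp(c(\sqrt n-\sqrt{\EE n})^2)\le C$ by Chernoff's bound. A union bound over at most
$N^{2N}$ pairs of partitions gives $\sum(\sqrt n-\sqrt{\EE n})^2\le CN\log N$. The same holds for $i>j$. Adding the
two bounds and the diagonal mass $Np$, and normalizing, gives \eqref{eq:mix}. In both applications below there are
$\Op(K_{\ell-1}K_\ell)=o(N)$ pairs of values.

(b) Let $\Gamma(X)$ be half the difference between the means of $u$ under $\nu_X^+$ and $\nu_X^-$. Then
$\gamma_i=d^{-1/2}\sum_{e\text{ at }i}\Gamma(X_e)$, and $\|\Gamma\|_2\prec\lambda\Delta$ by the proof of (a). Also
$(1-\bar S^2)\Gamma=\E[(\zeta-\bar S)u(Z)\mid X]$. By Lemma~\ref{lem:info}(b,c),
\begin{equation}\label{eq:Gamma}
 \E\big|\Gamma(X)-\lambda'\E[Tu(Z)\mid X]\big|\prec\Delta/\sqrt d .
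\end{equation}
Let $W\subset V$ be arbitrary. Let $\hat w$ and $\hat\sigma$ be obtained by averaging $1_W$ and $\sigma$ over the
classes of $\chi_{\ell-1}$. By \eqref{eq:basic} and Lemma~\ref{lem:info}(b),
$\lambda\|\hat\sigma\|\prec\lambda\Delta/\theta+d^{-1/2}\prec d^{-1/2}$. Apply \eqref{eq:mix} with
$\phi=(\chi_{\ell-1},1_W)$ and $\phi'=\chi_{\ell-1}$. The reference law is within Hellinger distance
$\lambda\|\hat\sigma\|$ of the law in which $i,j$ are independent and uniform. Under that law, the conditional mean
of $1_W(i)$ given $X$ is $\hat w(i)$. Hence $\|\E[1_W(i)\mid X]-\hat w(i)\|_2\prec d^{-1/2}$. With
\eqref{eq:Gamma}, this gives
\[
 \frac1N\sum_{i\in W}\gamma_i=\frac M{N\sqrt d}\,\E[1_W(i)\Gamma(X)]
 =\frac{\lambda'}{N\sqrt d}\sum_j\sigma_ju(j)(A\hat w)_j+\Op(\Delta).
\]
By \eqref{eq:basic}, $\|A\hat w-d|W|/N\|\le C\sqrt d+\lambda d\|\hat\sigma\|\prec\sqrt d$. Given $\tau_\ell$,
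there are $\exp(\Op(K_{\ell-1}))$ possible vectors $\hat w$, and each determines $A\hat w$ and $|W|$. Apply
Lemma~\ref{lem:info}(a) to the coordinatewise product of $u$ and $A\hat w-d|W|/N$. The last display becomes
$\gamma|W|/N+\Op(\Delta)$, uniformly in $W$. Taking $W=\{i:\gamma_i>\gamma\}$ and its complement proves (b).

(c) Put $v_i=d^{-1}\sum_{e\text{ at }i}\operatorname{Var}(u(Z)\mid X=X_e)$. Then $\sum v_i\le CN$ by
\eqref{eq:state}. Write $X=(a,b)$ and $\bar v(a,b)=\operatorname{Var}(u(Z)\mid X=(a,b))$. Let $c_1\le1$ be the
constant of (N$_\ell$). Call a label $b$ of $\chi_{\ell-1}$ \emph{variable} if, for every real $z$, at least a
fraction $c_1/2$ of the vertices with this label have $|u-z|\ge c_1$. By (N$_\ell$), each community has at least
$c_1N/2$ vertices with variable labels.

Call a kind $(a,b)$ \emph{poor} if $b$ is variable and $\bar v(a,b)<c_1^3/8$. In a poor kind, Chebyshev's
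inequality bounds the probability of $|u(Z)-\E[u(Z)\mid X]|\ge c_1$ by $c_1/8$. Under the reference law for
$\phi=\chi_{\ell-1}$ and $\phi'=\chi_\ell$, this conditional probability is at least $c_1/6$, provided
$\lambda|\hat\sigma|\le1/2$ on the class $a$. Indeed, the density with respect to independent uniform vertices
then lies in $[1/2,3/2]$. The classes $a$ that violate this proviso carry a fraction
$\Op(\lambda^2\|\hat\sigma\|^2)=\Op(1/d)$ of the half-edges. So \eqref{eq:mix} shows that poor kinds carry a
fraction $\Op(1/d)$ of the half-edges. Hence only $\Op(N/d)$ vertices have more than $c_1d/8$ half-edges of poor
kinds.

By \eqref{eq:basic}, all but $O(N/d)$ vertices have at least $c_1d/4$ neighbours with variable labels. Let $W_1$
be the union of these two exceptional sets. Outside $W_1$ we have $v_i\ge c_1^4/64$.

Finally, the law of $Z$ given $X$ is a mixture of $\nu_X^+$ and $\nu_X^-$, so
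$|v_i(r)-v_i|\le C\|u\|_\infty^2h_i/\sqrt d$. Let $W_2=\{i:h_i^2>dN^{-\eps/2}\}$. By (a) and \eqref{eq:small},
$|W_2|/N\prec N^{\eps/2}\lambda^2\Delta^2\le\Delta$.
\end{proof}

The next lemma justifies the comparison with independent sums.

\begin{lem}\label{lem:conc}
Let $(f_i)_{i\in V}$ be monotone functions $\mathbb R\to[-1,1]$, determined by $\tau_\ell$, $\sigma$ and the
table. Put $F_i(r)=\EE f_i(U_i^r)$, where the expectation is over the independent $Z_e$ only. Then
\[
 \frac1N\sum_i\big(f_i(g_i)-F_i(\sigma_i)\big)\prec\Delta .
\]
For a collection of $\exp(\Op(K_\ell))$ such families, the left side is $o(1)$ simultaneously.
\end{lem}
\begin{proof}
Let $\ell\ge2$. The bound \eqref{eq:orbit} can be written as
\[
 \PP^*(\tau_{\ell+1}\mid\tau_\ell,\sigma)\le
 \exp\big(M\,I(Z;Y\mid X,S)+\Op(K_\ell^2)\big)\prod_e\nu_{X_e}^{S_e}(Z_e).
\]
By Lemma~\ref{lem:info}(d) and \eqref{eq:budget}, we may restrict to arrangements for which the first factor is at
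most $\exp(N^\delta J_\ell)$. For a fixed table, the product is a law under which the $g_i$ are independent and
distributed as $U_i^{\sigma_i}$. Under this law a deviation of $N^\delta\Delta$ has probability at most
$2\exp(-N^{2\delta}J_\ell/2)$, by Hoeffding's inequality. Sum over the $\exp(\Op(J_\ell))$ tables and families,
and apply Lemma~\ref{lem:transfer}.

For $\ell=1$ the cost $K_1^2=d^2$ is too large, and we argue in the simple graph. Given $\cD$, it consists of ten
independent uniform pairings, each conditioned to be simple. Suppose a function $\Phi$ of the pairings changes by
at most $b$ when two pairs are switched. We claim that, with conditional probability at least $1-2e^{-z}$,
\begin{equation}\label{eq:azuma}
 |\Phi-\EE^*[\Phi\mid\cD]|\le Cb\big(d^2\log N+\sqrt{Ndz}\big).
\end{equation}
Expose the pairs one at a time, and let $\Phi_k$ be the mean of $\Phi$ over uniform completions of the first $k$
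pairs, simple or not. Switching shows that $|\Phi_{k+1}-\Phi_k|\le b$. Suppose the next half-edge has $n$ possible
partners. In the simple model, propose a uniform one among them, and switch to it if the result is simple. This
move is symmetric, so it preserves the conditional law. It is rejected with probability $O(d^2/n)$, since degrees
are at most $2d$. Hence the true partner is within total variation $O(d^2/n)$ of uniform, and
$\Phi_{k+1}-\Phi_k$ has conditional mean $O(bd^2/n)$. Summing over the steps and applying Azuma's inequality gives
\eqref{eq:azuma}.

Take $\Phi=\sum f_i(g_i)$. Under $\PP^*(\cdot\mid\cD)$, the partners of the half-edges at $i$ can be coupled with
independent uniform choices, with failure probability $O(d/N)\le\Delta$. These choices give labels with the laws
of $Z$ given $(X,S,T)$ specified by the table. Let $F_i^\sharp$ be the resulting mean of $f_i$. For a fixed table,
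it is a function of the values $T$ at $i$. Given $(\tau_1,\sigma)$, permutation invariance bounds the
$\PP^*$-probability of an arrangement of the $T$'s by $N^C$ times its probability under independent sampling from
the empirical laws of $T$ given $(X,S)$. Under such sampling, the $F_i^\sharp$ are independent with means
$F_i(\sigma_i)$. Hoeffding's inequality, a union bound over $\exp(\Op(d))$ tables and families, and the second
part of Lemma~\ref{lem:transfer} give
\[
 \EE^*[\Phi\mid\cD]=\sum_iF_i(\sigma_i)+\Op(N\Delta).
\]

Recall that $\Delta=d^{3/4}N^{-1/2}$ at this level. If $d\le N^{2/5}$, use \eqref{eq:azuma} with $b=8$. Its right
side is $\Op(N\Delta)$ for $z\prec1$, and $o(N)$ for $z\prec d$. This proves both claims.

If $d>N^{2/5}$, then $\Delta\ge d^{-1/2}$. Bound $f_i(x)$ between its averages over $[x-\Delta,x]$ and
$[x,x+\Delta]$. By Lemma~\ref{lem:param}(c) and the Berry--Esseen theorem, this changes $\sum F_i(\sigma_i)$ by
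$\Op(N\Delta)$. The averaged functions are $(2/\Delta)$-Lipschitz, so for them $b\prec1/(\Delta\sqrt d)$. The
right side of \eqref{eq:azuma} is now $\Op(N\Delta+Nd^{-3/4}\sqrt z)$, and both claims follow again.
\end{proof}

\begin{lem}\label{lem:step}
Statement (O$_{\ell+1}$) holds, including when $(\ell+1)\beta=1$. If $(\ell+1)\beta<1$, then (N$_{\ell+1}$) holds
as well.
\end{lem}
\begin{proof}
We first show that for each fixed $\kappa>0$ there is a constant $C_\kappa$ such that all but $\kappa N$ vertices
satisfy
\begin{equation}\label{eq:typical}
 i\notin W_1\cup W_2,\qquad v_i\le C_\kappa,\qquad |\gamma_i-\gamma|\le1,\qquad |\alpha_i|\le C_\kappa .
\end{equation}
The first three properties follow from Lemma~\ref{lem:param}. Apply Lemma~\ref{lem:conc} to the indicators of the
two tails around $\alpha_i+\sigma_i\gamma_i$, and use Chebyshev's inequality. It follows that
$g_i-\alpha_i-\sigma_i\gamma_i$ is bounded outside an arbitrarily small fraction of $V$. By \eqref{eq:state}, so
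is $g_i-\sigma_i\gamma$. This gives the last property.

Let the $f_i$ be nondecreasing, bounded by $1$ and determined by $\tau_\ell$. We have
\[
 \sigma_iF_i(\sigma_i)=\sigma_i\frac{F_i(1)+F_i(-1)}2+\frac{F_i(1)-F_i(-1)}2 .
\]
The vector $F(1)+F(-1)$ is determined by $\tau_\ell$ and the table, and there are $\exp(\Op(J_\ell))$ possible
tables. By Lemma~\ref{lem:info}(a), the average over $i$ of the first term is $\Op(\Delta)$.

The second term has modulus at most $\min(1,h_i)$, because squared Hellinger distance is subadditive over
products. So $W_1$ and $W_2$ contribute $\Op(\theta\Delta/\sqrt d+\Delta)=\Op(\Delta)$ to its average. For the
other vertices and $|r|<1$, differentiating the product law gives
\[
 F_i'(r)=\EE[f_i(U_i^r)\Psi],\qquad
 \Psi=\sum_{e\text{ at }i}\frac{\nu^+_{X_e}-\nu^-_{X_e}}{2\nu^r_{X_e}}(Z_e).
\]
The summands of $\Psi$ are centred, $\EE[U_i^r\Psi]=\gamma_i$, and $\EE\Psi^2\le h_i^2/(1-|r|)$. Let
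$\omega_i(r)=\int\varphi\,df_i$, where $\varphi$ is the normal density with mean $\alpha_i+r\gamma_i$ and variance
$v_i(r)$. Then $0\le\omega_i(r)\le C$. Lemma~\ref{lem:cov}, with summands of size $\Op(d^{-1/2})$, gives
\[
 F_i'(r)=\gamma_i\omega_i(r)+\Op\big(h_i/\sqrt{d(1-|r|)}\big).
\]
Integrate over $r$ and average over $i$. Lemmas~\ref{lem:param} and~\ref{lem:conc} yield
\begin{equation}\label{eq:response}
 \frac1N\sum_i\sigma_if_i(g_i)=\gamma\,\omega+\Op(\Delta),\qquad
 \omega=\frac1{2N}\sum_{i\notin W_1\cup W_2}\int_{-1}^1\omega_i(r)\,dr .
\end{equation}
If $i$ satisfies \eqref{eq:typical} with $\kappa=1/2$, and $|r|\le\min(1,1/|\gamma|)$, then $\varphi\ge c$ on
$[-1,1]$. Since $|\gamma|\le N^{o(1)}$,
\[
 N^{-o(1)}\min_i\big(f_i(1)-f_i(-1)\big)\le\omega\le C .
\]

For odd $\ell$, take $f_i=\sign$. Then \eqref{eq:response} and \eqref{eq:state} give (O$_{\ell+1}$). For
$\ell=2t$, regard \eqref{eq:yg} as a function of $g_i$, truncate it at $\pm N^\delta$, extend it by these
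constants, and divide by $N^\delta$. The resulting $f_i$ satisfies $f_i(1)-f_i(-1)\ge N^{-\delta}$. By
\eqref{eq:lin}, $y_t\prec1$, so $y_t(i)=N^\delta f_i(g_i)$. As $\delta>0$ is arbitrarily small, (O$_{\ell+1}$)
follows in the same way.

Suppose now that $(\ell+1)\beta<1$, so $\gamma=o(1)$. A cell $B$ of time $\lfloor\ell/2\rfloor$ has at least $cN$
vertices. Choose $\kappa$ so that half of them satisfy \eqref{eq:typical}. For these vertices, the Berry--Esseen
theorem shows that each of $U_i^{\sigma_i}\ge1$ and $U_i^{\sigma_i}\le-1$ has probability at least $c$. There are
$\exp(\Op(K_\ell))$ functions $\xi$ from the labels $\chi_\ell$ to $\{\pm1\}$. By Lemma~\ref{lem:conc}, for each of
them at least $cN$ vertices of $B$ have $\xi(\chi_\ell(i))g_i\ge1$. At such a vertex the new value, $x_{t+1}(i)$ or
$y_t(i)$, has sign $\xi(\chi_\ell(i))$ and modulus at least $1$. Given any function of $\chi_\ell$ that predicts
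this value, choose $\xi$ opposite to its sign. This proves (N$_{\ell+1}$), since the centring constant in
$u_{\ell+1}$ can be absorbed into the predictor.
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\beta>1/2$ was settled after Lemma~\ref{lem:finish}, so let $\beta\le1/2$. We start the induction. The
remainder in \eqref{eq:y0} is determined by $\tau_1$. By Lemma~\ref{lem:info}(a), its overlap is
$\Op(\Delta_1/\sqrt d)$. With \eqref{eq:start}, this gives
\[
 m(y_0)=2\theta m_0+\Op(d^{1/4}N^{-1/2}).
\]
Since $\theta\ge d^{3/8}$, (O$_1$) follows.

For (N$_1$), take a cell $B$ of time $0$, say inside $C_1$, and condition on the edges within $C_1$. The variables
$(Ax_0)_i$, $i\in B$, are then independent Bernoulli sums, up to sign and shift, of variance at least $cd$. Each
lies in a given interval of length $c'\sqrt d$ with probability at most $1/2$, if $c'$ is small. Chernoff's bound,
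a union bound over intervals with integer centres, and \eqref{eq:y0} give (N$_1$).

By Lemma~\ref{lem:step}, (O$_\ell$) now holds whenever $\ell\beta\le1$, and (N$_\ell$) holds whenever
$\ell\beta<1$. Part (ii) of the theorem is (O$_{2t}$).

For part (i), let $n$ be the largest integer with $n\beta\le1/2$. The hypothesis gives $t\ge n+1$. Since
$\pm\sigma$ are fixed points, it suffices to show that $x_{n+1}=\pm\sigma$.

Suppose first that $n\beta=1/2$. Then $|m_n|=N^{-o(1)}$ by (O$_{2n}$), and $\cR^+_{n-1}$ holds.
Lemma~\ref{lem:nbd}(a) gives $Ax_n=\bar Ax_n+\Op(\sqrt d)$, and Lemma~\ref{lem:finish} applies.

Suppose next that $n\beta<1/2$. Then $\cR_n$ holds, and (O$_{2n}$) gives $|m_n|\le N^{-c}$ and $s|m_n|\ge N^c$. We
also have $|m(y_n)|=\theta|m_n|N^{o(1)}$. If $(2n+1)\beta\le1$, this is (O$_{2n+1}$). Otherwise
$\theta|m_n|\ge N^c$, and it follows directly from \eqref{eq:lin}. By Lemma~\ref{lem:nbd}(b), \eqref{eq:lin} and
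\eqref{eq:mean},
\[
 d^{-1/2}Ay_n=\theta\,m(y_n)\,\sigma+\Op(1+sm_n^2).
\]
The coefficient of $\sigma$ has modulus $s|m_n|N^{o(1)}$, which exceeds both $1$ and $sm_n^2$ by a power of $N$.
Therefore $x_{n+1}=\pm\sigma$.

At each time along this run, either all cells have at least $cN$ vertices and Lemma~\ref{lem:nbd}(a) applies, or
the estimates of Lemma~\ref{lem:finish} apply. In both cases every vertex has neighbours in both clusters. So all
logarithms are finite, and the recursion we analysed is the run of DER.
\end{proof}

\end{document}
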